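\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{prblm}[thrm]{Problem}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{Hierarchies of Many Leaders in Mean Field Linear Quadratic Control: Uniform Efficiency for Scalar Cost-Coupled Agents and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a linear quadratic mean field team with $M$ leaders arranged in levels. Each leader observes its own noise and the noises of higher levels. The efficiency of such a hierarchy is the fraction of the gap between the fully decentralized and the centralized social cost that it recovers as the number of followers tends to infinity. With one leader it equals one.

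We first treat scalar time-invariant agents with nonpositive drift coefficients, coupled only through running costs and with no terminal cost. If all leaders are noisy and two of them interact, no hierarchy is asymptotically socially optimal. Nevertheless, some hierarchy always has efficiency at least $1/70$, and at least $1/8$ in the long run, whatever the number of leaders, the weights and the noise intensities. No guarantee above $3-4\ln2$ is possible, and this is the exact long-run worst case for equally stiff leaders.

For agents that share stable single-input single-output dynamics of order $n$, with input noise and coupling only through running output costs, the long-run worst case is of order $1/n$. With two inputs per agent, the finite-horizon worst case is exactly $1/M$.
\end{abstract}

\section*{Introduction}

In mean field social optimization, many weakly coupled agents minimize the sum of their costs. Decentralized strategies are then asymptotically as good as centralized ones \cite{hcm}, also in the presence of a major player \cite{hn}. In linear quadratic (LQ) models with $N$ agents the loss per agent is $O(1/N)$ \cite{am,hy}. For general convex costs it can be bounded by the cross derivatives of the cost \cite{jl}.

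Huang, Wang and Xie \cite{hwx} considered a team of one leader and $N$ followers, in which the leader's cost carries the weight $\alpha N$. Information flows one way: the leader observes only its own noise, and each follower observes its own noise and the leader's. They obtained a loss of $O(1/\sqrt N)$ per follower and proposed an extension to hierarchical control with many leaders. Several leaders of weight proportional to $N$ interact strongly, so estimates based on weak coupling no longer apply.

The question then becomes one of team theory \cite{radner,hc}: who should be placed above whom, and what can the best arrangement achieve? For a given partial order, Shah and Parrilo \cite{sp} computed the optimal controller from one centralized problem per noise. Less is known about choosing the order. Zhou \cite{zhou} found optimal hierarchies in a signaling game. Summers, Li and Kamgarpour \cite{slk} showed that the cost of an LQ team is not supermodular in the information links, so the usual greedy guarantee is unavailable. The obstacle is complementarity: a noise may be worth observing only if all agents observe it. In related problems of selecting coordinates of a quadratic form, the guarantees of \cite{dk,qrtf} depend on a smallest eigenvalue and vanish with it.

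In this paper we measure a hierarchy by its \emph{efficiency}, the fraction of the value of centralized information that it recovers. For single-input agents of the types described below, we prove bounds that involve no eigenvalue, no coupling strength and no bound on the number $M$ of leaders. We know of no earlier guarantee of this kind. The contributions are as follows.

\begin{itemize}
\item We first consider scalar time-invariant agents with nonpositive drift coefficients, no dynamic coupling to or from the leaders, and no terminal cost. If all leaders are noisy, asymptotic social optimality fails for every hierarchy as soon as two leaders interact, directly or through the followers (Theorem \ref{t:rigid}).

\item In the same class, some hierarchy has efficiency at least $1/70$ on any horizon, and some has efficiency at least $1/8$ in the long run (Theorem \ref{t:main}). These hierarchies are drawn at random using one number per leader, which we call its stiffness. Depth is necessary: with $2\le L\le M$ levels, the long-run worst case lies between $\frac{L-1}{8M}$ and $\frac{L-1}{M-1}$ (Theorem \ref{t:depth}).

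\item For equally stiff leaders in this class, we find the exact long-run worst case over all $M$ for every number of levels (Theorems \ref{t:sharp} and \ref{t:consensus}). It is $(5\sqrt5-11)/2\approx0.090$ for two levels and $3-4\ln2\approx0.227$ for unlimited depth. The same constants are exact for arbitrary stiffnesses if the normalized noise intensities are equal and the followers' average is decoupled from the leaders.

\item Suppose instead that the agents share stable single-input single-output dynamics of order $n$, with input noise and coupling only through running output costs. Then the long-run worst case lies between $\frac1{300n}$ and $\frac1n$. If agents may have two inputs, or if terminal costs are allowed, the finite-horizon worst case is exactly $1/M$ (Theorem \ref{t:fail}).
\end{itemize}

The positive results rest on one observation. A leader may need \emph{all} of the much stiffer leaders to observe its noise, but a random portion of the softer ones is enough. A suitably biased random order provides this for each leader with probability one half.

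Several tools are borrowed. The decomposition by noises follows the idea of \cite{sp}, and Lemma \ref{l:sample} is a form of \cite[Lemma 2]{qrtf}. Random orders are the classical benchmark in ordering problems \cite{ghmrc}, and our ranking variables are those of Pareto sampling \cite{rosen}.

As an illustration, let the monopoly in the market example of \cite{hwx} be replaced by several large firms, each of which discloses its shocks only to the firms that move after it. Our results bound the share of the benefit of full disclosure that an order of moves can secure.

Section 1 formulates the problem and Section 2 eliminates the followers. Section 3 studies one leader whose noise is observed by a random set of agents. Section 4 constructs the hierarchies, and Section 5 proves lower bounds on their loss. Section 6 gives numerical values and Section 7 concludes. The longer proofs are in the appendices.

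\emph{Notation}: We write $\|x\|_Q^2=x^TQx$, and $\|\cdot\|$ also denotes the $L^2$ norm in time. The matrix $X_S$ is the principal submatrix of $X$ indexed by $S$. The $e_j$ are unit vectors, and $\mathbb R^S$ is the space of vectors vanishing outside $S$. The symbol $\mathbf E$ denotes expectation over a random set or hierarchy. The constant $K$ may change from line to line and is independent of $N$.

\section{Problem formulation}

On $[0,T]$, the states of the leaders $k=1,\dots,M$ and of the followers $i=1,\dots,N$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_k&=[A_kx_k+B_ku_k+C_ky^{(N)}]dt+D_kdW_k,& x_k(0)&=\xi_k,\\
dy_i&=\Big[Ay_i+Bv_i+Cy^{(N)}+\sum_kF_kx_k\Big]dt+Dd\tilde W_i,& y_i(0)&=\tilde\xi_i,
\end{aligned}\right.
\end{equation}
where $y^{(N)}=\frac1N\sum_iy_i$. Put
\[
\I=\{0,1,\dots,M\},\qquad z=(z_j)_{j\in\I}=(y^{(N)},x_1,\dots,x_M).
\]
Thus the index $0$ refers to the followers' average. The individual costs are
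\begin{align*}
\J_k&=\mathbb E\Big\{\int_0^T\!\big[\|x_k-\Theta_kz-\eta_k\|_{Q_k}^2+\|u_k\|_{R_k}^2\big]dt+\|x_k(T)-\hat\Theta_kz(T)-\hat\eta_k\|_{G_k}^2\Big\},\\
\tilde\J_i&=\mathbb E\Big\{\int_0^T\!\big[\|y_i-\Theta z-\eta\|_{Q}^2+\|v_i\|_{R}^2\big]dt+\|y_i(T)-\hat\Theta z(T)-\hat\eta\|_{G}^2\Big\}.
\end{align*}
The social cost is $N\sum_k\alpha_k\J_k+\sum_i\tilde\J_i$. The following assumptions hold throughout.

\smallskip\noindent
(\textbf{A1}) The coefficients are constant. States, controls and Brownian motions have dimensions $n$, $m$ and $d$.

\smallskip\noindent
(\textbf{A2}) All initial states and Brownian motions are mutually independent. The initial states have second moments at most $K$, and the laws of the $\xi_k$ do not depend on $N$.

\smallskip\noindent
(\textbf{A3}) $Q_k,Q,G_k,G\ge0$, $R_k,R>0$ and $\alpha_k>0$.

\smallskip
The \emph{noise} of an agent consists of its initial state and its Brownian motion. An admissible control is square integrable and progressively measurable with respect to the noises that the agent observes. Let $\J^d$ be the least social cost when each agent observes only its own noise. Let $\J^c$ be the least social cost when each agent observes all noises.

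\begin{dfntn}
A \emph{hierarchy with at most $L$ levels} is a map $h:\{1,\dots,M\}\to\{1,\dots,L\}$, level $1$ being the top. Leader $j$ observes its own noise and the noise of every leader $k$ with $h(k)<h(j)$. Each follower observes its own noise and those of all leaders. The least social cost under this information is $\J^h$. The \emph{audience} of leader $k$ is
\[
S_k(h)=\{0,k\}\cup\{j:h(j)>h(k)\}.
\]
\end{dfntn}

For $M=1$ this is the model and information structure of \cite{hwx}, with constant coefficients. Every acyclic observation graph among the leaders is contained in that of some hierarchy.

\begin{prblm}
Determine how small $\max_h\eff_T(h)$ and $\max_h\eff_\infty(h)$ can be, where
\[
\eff_T(h)=\lim_{N\to\infty}\frac{\J^d-\J^h}{\J^d-\J^c},\qquad \eff_\infty(h)=\lim_{T\to\infty}\eff_T(h).
\]
\end{prblm}

We use $\eff_T$ only when $\Gamma:=\lim_N(\J^d-\J^c)/N>0$, and $\eff_\infty$ only when $\lim_T\Gamma/T>0$. Otherwise information has no value at this order.

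Define $\mathbb Q\ge0$ by
\[
\|z\|_{\mathbb Q}^2=\|z_0-\Theta z\|_Q^2+\sum_k\alpha_k\|z_k-\Theta_kz\|_{Q_k}^2,
\]
and define $\mathbb G$ in the same way from the terminal costs. Our positive results concern two classes of models. In both, $m=d=1$, $C_k=F_k=0$ and $G_k=G=0$.

\smallskip\noindent
(\textbf{A4}) \emph{Scalar agents.} In addition, $n=1$, $A_k\le0$, $A+C\le0$, and $B_k,B\ne0$.

\smallskip\noindent
(\textbf{A5}) \emph{Common dynamics of order $n$.} In addition, there are a Hurwitz matrix $\mathsf A$ and nonzero $\mathsf b,\mathsf c\in\mathbb R^n$ such that $A_k=A+C=\mathsf A$ and $B_k=B=\mathsf b$. Each $D_k$ is a multiple of $\mathsf b$, and $\|z\|_{\mathbb Q}^2$ depends only on the outputs $o_j=\mathsf c^Tz_j$.

\section{Elimination of the $N$ followers}

\subsection{Decomposition by noises}

For $S\subset\I$ and $\tau>0$, let $z(0)^TP_S(\tau)z(0)$ be the minimum of
\begin{equation}\label{reduced}
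\int_0^\tau\Big[\|z\|_{\mathbb Q}^2+\|u_0\|_R^2+\sum_k\alpha_k\|u_k\|_{R_k}^2\Big]dt+\|z(\tau)\|_{\mathbb G}^2
\end{equation}
subject to $u_j=0$ for $j\notin S$ and
\[
\dot z_0=(A+C)z_0+Bu_0+\sum_kF_kz_k,\qquad \dot z_k=A_kz_k+B_ku_k+C_kz_0 .
\]
For a leader $k\in S$, put
\begin{equation}\label{gain}
\begin{aligned}
V_k(S)&=\tr\big(\mathrm{Cov}(\xi_k)P_S(T)_{kk}\big)+\int_0^T\tr\big(D_k^TP_S(\tau)_{kk}D_k\big)d\tau,\\
g_k(S)&=V_k(\{k\})-V_k(S).
\end{aligned}
\end{equation}
The \emph{gain} $g_k(S)$ is nonnegative, nondecreasing in $S$, and independent of $N$.

\begin{prpstn}\label{p:dec}
For every hierarchy $h$,
\[
\frac{\J^d-\J^h}N=\sum_kg_k(S_k(h)),\qquad 0\le\frac{\J^d-\J^c}N-\sum_kg_k(\I)\le\frac KN .
\]
Hence $\Gamma=\sum_kg_k(\I)$ and $\eff_T(h)=\Gamma^{-1}\sum_kg_k(S_k(h))$.
\end{prpstn}
\begin{proof}
See Appendix A.
\end{proof}

The loss per follower is therefore $(1-\eff_T(h))\Gamma+O(1/N)$. For $M=1$ the audience is $\I$ and the loss is $O(1/N)$, in line with \cite{am,hy}.

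\subsection{The gain of a leader}

Under (\textbf{A4}), rescale each $z_j$ and $u_j$ so that the control weights are one and $\dot z_j=-a_jz_j+u_j$, where $a_j\ge0$. Keep the name $\mathbb Q$ for the rescaled weight. For $k\in S$,
\begin{equation}\label{var}
\begin{gathered}
P_S(\tau)_{kk}=\min\{\B(z):z\in H^1(0,\tau;\mathbb R^S),\ z(0)=e_k\},\\
\B(z)=\sum_j\|\dot z_j+a_jz_j\|^2+\int_0^\tau z^T\mathbb Qz\,dt.
\end{gathered}
\end{equation}
In this case set $X=\mathbb Q+\diag(a_j^2)$ and $\nu(s)=\sqrt s/\pi$.

Under (\textbf{A5}), multiply each pair $(z_j,u_j)$ by a positive constant so that the control weights are one. Define $X$ by writing the state cost as $o^TXo$. With $|\cdot|$ denoting Lebesgue measure, set
\[
H(\zeta)=\mathsf c^T(\zeta-\mathsf A)^{-1}\mathsf b,\qquad \nu(s)=\frac1{2\pi}\big|\{\omega\in\mathbb R:s|H(i\omega)|^2>1\}\big| .
\]

In both cases $X\ge0$ is indexed by $\I$. We call $\kappa_j=X_{jj}$ the \emph{stiffness} of $j$, and write $\sigma_k$ for the rescaled noise coefficient of leader $k$ in its input channel. Under (\textbf{A4}), $\sqrt{\kappa_k}$ is the long-run closed-loop decay rate of leader $k$ acting alone. Let
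\[
q^k=Xe_k-\kappa_ke_k .
\]
If $\kappa_k=0$, then $q^k=0$ and all gains of leader $k$ vanish.

\begin{lmm}\label{l:spec}
Assume \textup{(\textbf{A4})} or \textup{(\textbf{A5})}, and let $\psi(\lambda)=\int_0^\infty\big(\frac1s-\frac1{s+\lambda}\big)\nu(s)ds$. Then $g_k(S)/T\to\sigma_k^2\gamma_k(S)$ as $T\to\infty$, where
\begin{gather}
\gamma_k(S)=\psi(\kappa_k)-\psi(X_S)_{kk}=\int_0^\infty\frac{\nu(s)}{(s+\kappa_k)^2}\,r_k(S,s)\,ds,\label{spec}\\
r_k(S,s)=\max_{w\in\mathbb R^S}\big\{2w^Tq^k-w^T(s+X)w\big\}.\notag
\end{gather}
\end{lmm}
\begin{proof}
Components outside $S$ that start at zero stay at zero, so only the block indexed by $S$ matters.

Under (\textbf{A4}), $\psi(\lambda)=\sqrt\lambda$. With $a=\diag(a_j)_{j\in S}$, the Riccati equation for this block is $\dot P=X_S-(P+a)^2$, $P(0)=0$. Its solution is nondecreasing, and it is bounded by controllability. The limit satisfies $(P+a)^2=X_S$ and $P+a\ge0$, so it equals $\sqrt{X_S}-a$.

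Under (\textbf{A5}), Fubini's theorem gives
\begin{equation}\label{psi}
\psi(\lambda)=\frac1{2\pi}\int_{\mathbb R}\ln\big(1+\lambda|H(i\omega)|^2\big)d\omega .
\end{equation}
An orthogonal diagonalization of $X_S$ splits the problem into single-agent problems whose output weights $\lambda$ are the eigenvalues of $X_S$. Each value matrix converges to the stabilizing solution $\Pi$ of the algebraic Riccati equation. The return difference $\Delta(\zeta)=1+\mathsf b^T\Pi(\zeta-\mathsf A)^{-1}\mathsf b$ has no zeros or poles in $\mathrm{Re}\,\zeta\ge0$, and $|\Delta(i\omega)|^2=1+\lambda|H(i\omega)|^2$ \cite[Chapter 5]{andm}. Also $\ln\Delta(\zeta)=\mathsf b^T\Pi\mathsf b/\zeta+O(|\zeta|^{-2})$. Cauchy's theorem on large half discs therefore gives $\mathsf b^T\Pi\mathsf b=\psi(\lambda)$.

In both cases \eqref{gain} now yields the limit, with the first expression in \eqref{spec}. Since $q^k_S=(s+X_S)e_k-(s+\kappa_k)e_k$, we have
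\[
r_k(S,s)=(q^k_S)^T(s+X_S)^{-1}q^k_S=(s+\kappa_k)^2\Big[(s+X_S)^{-1}_{kk}-\frac1{s+\kappa_k}\Big].
\]
This gives the second expression.
\end{proof}

\section{One leader with a random audience}

In this section $k$ is a leader with $\kappa:=\kappa_k>0$, and $q=q^k$.

\begin{dfntn}
A random set $S\subset\I$ containing $0$ and $k$ is \emph{$(\mu_1,\mu_2)$-dense} if the events $\{j\in S\}$ are independent and have probabilities $1/(1+\theta_j)$, where
\[
0\le\theta_j\le\mu_1,\qquad \theta_j\kappa_j\le\mu_2\kappa\qquad(j\in\I).
\]
\end{dfntn}

The number $\theta_j$ is the odds that $j$ is missing. The second condition makes these odds small for agents that are much stiffer than $k$.

\begin{lmm}\label{l:sample}
Let $\B$ be a nonnegative quadratic form and $\ell$ a linear form on a product of vector spaces indexed by $\I$. Let the events $\{j\in S\}$ be independent with probabilities $1/(1+\theta_j)$. Then, for every $w$,
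\[
\mathbf E\sup_{w':\,w'_j=0\ (j\notin S)}\{2\ell(w')-\B(w')\}\ \ge\ 2\ell(w)-\B(w)-\sum_j\theta_j\B(w_je_j).
\]
\end{lmm}
\begin{proof}
Take $w_j'=(1+\theta_j)\mathbf 1_{\{j\in S\}}w_j$. The multipliers are independent, with mean $1$ and variance $\theta_j$.
\end{proof}

Apply the lemma to $r_k$ and maximize over $w$. For a $(\mu_1,\mu_2)$-dense set this gives
\begin{equation}\label{res}
\begin{aligned}
\mathbf E\,r_k(S,s)&\ge q^T\big(s+X+\diag(\theta_j(s+\kappa_j))\big)^{-1}q\\
&\ge q^T\big((1+\mu_1)s+\mu_2\kappa+X\big)^{-1}q .
\end{aligned}
\end{equation}
For $s\ll\kappa$, the right side can be an arbitrarily small fraction of $r_k(\I,s)=q^T(s+X)^{-1}q$. The next two lemmas show that such values of $s$ cannot dominate the integral \eqref{spec}.

\begin{lmm}\label{l:first}
Assume \textup{(\textbf{A4})}. If $S$ is $(\mu_1,\mu_2)$-dense, then
\[
\mathbf E\gamma_k(S)\ge\big(\sqrt{1+\mu_1}+\sqrt{\mu_2}\big)^{-2}\gamma_k(\I).
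\]
\end{lmm}
\begin{proof}
Differentiating $\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(s+\kappa)(s+\lambda)}=\frac1{\sqrt\kappa+\sqrt\lambda}$ in $\kappa$ gives
\[
\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(s+\kappa)^2(s+\lambda)}=\frac1{2\sqrt\kappa\,(\sqrt\kappa+\sqrt\lambda)^2},\qquad\lambda\ge0 .
\]
By \eqref{spec}, \eqref{res} and the spectral theorem,
\begin{align*}
2\sqrt\kappa\,\gamma_k(\I)&=q^T\big(\sqrt\kappa+\sqrt X\big)^{-2}q,\\
2\sqrt\kappa\,\mathbf E\gamma_k(S)&\ge q^T\big(\sqrt{(1+\mu_1)\kappa}+\sqrt{\mu_2\kappa+X}\big)^{-2}q .
\end{align*}
Each eigenvalue $\lambda\ge0$ of $X$ satisfies
\[
\sqrt{(1+\mu_1)\kappa}+\sqrt{\mu_2\kappa+\lambda}\le\big(\sqrt{1+\mu_1}+\sqrt{\mu_2}\big)\big(\sqrt\kappa+\sqrt\lambda\big),
\]
which proves the claim.
\end{proof}

\begin{lmm}\label{l:order}
Assume \textup{(\textbf{A5})}. If $S$ is $(1,1)$-dense, then $\mathbf E\gamma_k(S)\ge\gamma_k(\I)/(147n)$.
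\end{lmm}
\begin{proof}
See Appendix B.
\end{proof}

On a finite horizon with unequal drifts we do not have a formula like \eqref{spec}. Instead, we replace the optimal response of the team by one in which all agents use the same time profile.

\begin{lmm}\label{l:finite}
Assume \textup{(\textbf{A4})}. If $S$ is $(1,1)$-dense, then $\mathbf Eg_k(S)\ge g_k(\I)/35$ for every $T$.
\end{lmm}
\begin{proof}
See Appendix C.
\end{proof}

After summation over the leaders, the condition on stiffness can be dropped if the followers' average is decoupled from them. Put
\begin{equation}\label{c}
c(p)=\frac p{(1+\sqrt{1-p})^2}=\frac2{1+\sqrt{1-p}}-1,\qquad0\le p\le1 .
\end{equation}

\begin{lmm}\label{l:trace}
Assume \textup{(\textbf{A4})} and $X_{0j}=0$ for all leaders $j$. For each leader $j$, let $S_j$ contain $0$, $j$, and every other leader independently with probability $p\in(0,1]$. Then
\[
\sum_{j=1}^M\mathbf E\gamma_j(S_j)\ge c(p)\sum_{j=1}^M\gamma_j(\I).
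\]
\end{lmm}
\begin{proof}
See Appendix D.
\end{proof}

\section{Efficiency of hierarchies}

Let $U_1,\dots,U_M$ be independent and uniform on $(0,1)$, and put $t_k=U_k/(1-U_k)$. The \emph{stiffness-biased hierarchy} is formed as follows. Each leader with $t_k\le1$ receives a level of its own. These leaders are sorted by increasing $t_k\kappa_k$ from the top, with ties broken by index. All other leaders form the bottom level.

The construction uses neither the noise intensities, nor the horizon, nor the off-diagonal entries of $X$. We can now state the main result.

\begin{thrm}\label{t:main}
Let $h$ be the stiffness-biased hierarchy. For every leader $k$:
\begin{enumerate}
\item[(i)] under \textup{(\textbf{A4})}, $\mathbf Eg_k(S_k(h))\ge\frac1{70}\,g_k(\I)$ for every $T$;
\item[(ii)] under \textup{(\textbf{A4})}, $\mathbf E\gamma_k(S_k(h))\ge\frac18\,\gamma_k(\I)$;
\item[(iii)] under \textup{(\textbf{A5})}, $\mathbf E\gamma_k(S_k(h))\ge\frac1{300n}\,\gamma_k(\I)$.
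\end{enumerate}
Consequently, in the respective cases, some deterministic hierarchy has
\[
\eff_T\ge\frac1{70},\qquad\eff_\infty\ge\frac18,\qquad\eff_\infty\ge\frac1{300n}.
\]
For $2\le L\le M$, some hierarchy with at most $L$ levels attains at least $(L-1)/M$ times the respective bound.
\end{thrm}
\begin{proof}
We may assume $\kappa_k>0$. Condition on $t_k=t\le1$. For a leader $j\ne k$, let
\[
\theta_j=\min\{1,\ t\kappa_k/\kappa_j\},
\]
with $\theta_j=1$ if $\kappa_j=0$. Up to a null event, $j\notin S_k(h)$ exactly when $t_j<\theta_j$. These events are independent and have probabilities $\theta_j/(1+\theta_j)$. Thus $S_k(h)$ is conditionally $(1,t)$-dense, and hence $(1,1)$-dense.

The event $t_k\le1$ has probability $1/2$, so Lemmas \ref{l:finite} and \ref{l:order} give (i) and (iii).

For (ii), Lemma \ref{l:first} and Jensen's inequality give the factor
\[
\int_0^{1/2}\Big(\sqrt2+\sqrt{\tfrac u{1-u}}\Big)^{-2}du\ \ge\ \frac12\Big(\sqrt2+\frac\pi2-1\Big)^{-2}>\frac18 .
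\]
Here we used $\int_0^{1/2}\sqrt{u/(1-u)}\,du=\frac\pi4-\frac12$ and $\sqrt2+\frac\pi2-1<2$.

Summing over $k$, with weights $\sigma_k^2$ in (ii) and (iii), bounds the expected efficiency. Some realization is at least as good as the expectation.

For the last claim, select the $L-1$ leaders with the largest $g_k(\I)$, or the largest $\sigma_k^2\gamma_k(\I)$ in the long run. They carry at least the fraction $(L-1)/M$ of the total. Place them on distinct levels, in an order compatible with $h$, and put all other leaders on level $L$. The audience of a selected leader can only grow, so its bound remains valid.
\end{proof}

Next we identify exact constants. For $2\le L<\infty$, let
\[
E_L=\max\Big\{\sum_{l=1}^L(p_{l-1}-p_l)\,c(p_l):\ 1=p_0\ge p_1\ge\dots\ge p_L=0\Big\}.
\]
These are lower Riemann sums of the increasing function $c$, so they increase to $E_\infty=\int_0^1c(p)dp$. The substitution $x=\sqrt{1-p}$ gives
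\[
E_2=\max_{0\le x\le1}x^2\,\frac{1-x}{1+x}=\frac{5\sqrt5-11}2,\qquad E_\infty=\int_0^12x\,\frac{1-x}{1+x}\,dx=3-4\ln2 .
\]
The first maximum is attained where $x^2+x=1$.

\begin{thrm}\label{t:sharp}
Assume \textup{(\textbf{A4})} and one of the following:
\begin{enumerate}
\item[(a)] $\kappa_1=\dots=\kappa_M$;
\item[(b)] $\sigma_1^2=\dots=\sigma_M^2$, and $X_{0k}=0$ for all leaders $k$.
\end{enumerate}
Then, for each $2\le L\le\infty$, some hierarchy with at most $L$ levels has $\eff_\infty\ge E_L$.
\end{thrm}
\begin{proof}
Let $L<\infty$ and let $(p_l)$ attain $E_L$. Assign the leaders to levels independently, choosing level $l$ with probability $p_{l-1}-p_l$. Given $h(k)=l$, the other leaders belong to $S_k(h)$ independently with probability $p_l$. Levels with $p_l=0$ can be ignored, since $c(0)=0$.

In case (a), this audience is $(\mu,\mu)$-dense with $\mu=1/p_l-1$, and $(\sqrt{1+\mu}+\sqrt\mu)^{-2}=c(p_l)$. We apply Lemma \ref{l:first} in case (a) and Lemma \ref{l:trace} in case (b). Either way,
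\[
\mathbf E\sum_k\sigma_k^2\gamma_k(S_k(h))\ge\sum_l(p_{l-1}-p_l)c(p_l)\sum_k\sigma_k^2\gamma_k(\I).
\]
The case $L=\infty$ follows by letting $L\to\infty$, because there are only finitely many families of audiences.
\end{proof}

\section{Lower bounds on the loss}

We first show that, in the scalar class, asymptotic social optimality is a one-leader phenomenon.

\begin{thrm}\label{t:rigid}
Assume \textup{(\textbf{A4})} and $D_k\ne0$ for all $k$. There is a hierarchy with $(\J^h-\J^c)/N\to0$ if and only if $X_{jk}=0$ for all distinct leaders $j,k$, and $X_{0k}\ne0$ for at most one leader $k$.
\end{thrm}
\begin{proof}
If the condition holds, $\B$ splits into independent parts, and the part containing $z_k$ involves no index other than $0$ and $k$. Hence $g_k(\{0,k\})=g_k(\I)$, and every hierarchy has vanishing loss by Proposition \ref{p:dec}.

Conversely, suppose that the loss of $h$ vanishes. By \eqref{gain}, for each $k$ there is $\tau>0$ with $P_{S_k(h)}(\tau)_{kk}=P_\I(\tau)_{kk}$. The unique minimizer $z$ of \eqref{var} for $S=\I$ then vanishes outside $S_k(h)$. It solves $\ddot z=Xz$ with $z(0)=e_k$. Its second and fourth derivatives at $0$ give
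\[
X_{jk}=(X^2)_{jk}=0\qquad(j\notin S_k(h)).
\]
Of any two leaders, at least one is outside the audience of the other. Since $X$ is symmetric, these identities hold for all distinct leaders $j,k$. Finally, $0=(X^2)_{jk}=X_{j0}X_{0k}$.
\end{proof}

In the examples below, unless stated otherwise, the matrices $B_k,B,R_k,R$ are identities, $\alpha_k=1$, and all other coefficients and the initial states are zero. We write $\bar x=\frac1M\sum_kx_k$ and $Y=I-\frac1M\mathbf 1\mathbf 1^T\in\mathbb R^{M\times M}$.

\begin{thrm}\label{t:consensus}
\begin{enumerate}
\item[(i)] For every $M\ge2$ there is a model satisfying \textup{(\textbf{A4})} and both conditions of Theorem \ref{t:sharp} in which every hierarchy with at most $L$ levels has
\[
\eff_\infty\le E_L+2/\sqrt M\qquad(2\le L\le\infty).
\]
Thus the constants $E_L$ cannot be improved.
\item[(ii)] For every $n$ there is a model satisfying \textup{(\textbf{A5})} in which every hierarchy has $\eff_\infty<1/n$.
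\end{enumerate}
\end{thrm}
\begin{proof}
(i) Let $D_k=1$ and give leader $k$ the running state cost $(x_k-\bar x)^2$. Then $X=0\oplus Y$. A principal submatrix of $Y$ of size $j$ has the eigenvalue $1-j/M$ on constant vectors, and its other eigenvalues are $1$. So if $S$ contains $j$ leaders, including $k$, then for $0<\beta<1$,
\begin{equation}\label{power}
(X_S^\beta)_{kk}=1-\frac1Mf_\beta\Big(\frac jM\Big),\qquad f_\beta(p)=\frac{1-(1-p)^\beta}p .
\end{equation}
Since $f_{1/2}=(1+c)/2$, Lemma \ref{l:spec} gives
\begin{equation}\label{ratio}
\frac{\gamma_k(S)}{\gamma_k(\I)}=\frac{c(j/M)-c(1/M)}{1-c(1/M)}\le c(j/M).
\end{equation}
Let $p_l$ be the fraction of leaders on levels greater than $l$. A leader on level $l$ has $j/M=p_l+1/M$. By \eqref{c}, $c(p_l+1/M)\le c(p_l)+2/\sqrt M$. Averaging over the leaders proves (i).

(ii) Choose $\mathsf A,\mathsf b,\mathsf c$ with $H(\zeta)=(\zeta+\varepsilon)^{-n}$. Take $D_k=\mathsf b$ and the running state costs $(\mathsf c^T(x_k-\bar x))^2$. Again $X=0\oplus Y$. By \eqref{psi} and monotone convergence, $\psi(\lambda)$ tends to a positive multiple of $\lambda^\beta$ as $\varepsilon\downarrow0$, where $\beta=1/(2n)$.

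Refining a hierarchy enlarges the audiences, so a total order is best. By \eqref{power}, its efficiency tends, as $\varepsilon\downarrow0$ and then $M\to\infty$, to
\[
\frac{\int_0^1f_\beta(p)dp-\beta}{1-\beta}\le\frac{\pi^2/6-1}{2n-1}<\frac1n .
\]
The first inequality uses $f_\beta(p)\le-\beta p^{-1}\ln(1-p)$.
\end{proof}

The efficiencies are continuous in $X$. Hence these bounds persist, up to an arbitrarily small error, when the followers are given a small cost for tracking $\bar x$.

The next example shows that both the depth and the bias of the hierarchy in Theorem \ref{t:main} are needed.

\begin{thrm}\label{t:depth}
For every $M\ge2$ and $\varepsilon>0$ there is a model satisfying \textup{(\textbf{A4})} with the following properties. Every hierarchy with at most $L$ levels has $\eff_\infty\le\frac{L-1}{M-1}+\varepsilon$. A uniformly random total order has $\mathbf E\eff_\infty\le\frac{\ln M}{M-1}+\varepsilon$.
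\end{thrm}
\begin{proof}
Let $b\ge1$ and give leader $l<M$ the running state cost $b^l(x_l-x_{l+1})^2$. Fix $k<M$. The ratios $\gamma_k(S)/\gamma_k(\I)$ do not change when $X$ is divided by $b^k$. After this division, $1\le\kappa_k\le2$ and $q^k=-e_{k+1}-b^{-1}e_{k-1}$, where the last term is absent for $k=1$.

Testing with multiples of $\sum_{j>k}e_j$ gives $r_k(\I,s)\ge1/(1+Ms)$.

Suppose that some leader $j>k$ is not in $S$. For $w\in\mathbb R^S$ we then have $w_{k+1}=\sum_{l=k+1}^{j-1}(w_l-w_{l+1})$, so $w_{k+1}^2\le Mb^{-1}w^TXw$. Hence
\[
r_k(S,s)\le\frac Mb+\frac1{b^2s}.
\]
By \eqref{spec}, $\gamma_k(S)/\gamma_k(\I)\to0$ as $b\to\infty$.

Return to the original scale. Take $D_M=0$, and choose $D_k$ so that $\sigma_k^2\gamma_k(\I)=1$ for $k<M$. Call $k<M$ a \emph{record} if $h(k)<h(j)$ for all $j>k$. For large $b$, every $h$ satisfies
\[
\eff_\infty(h)\le\frac{\#\{\text{records}\}}{M-1}+\varepsilon .
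\]
Records occupy distinct levels, all smaller than $h(M)$, so there are at most $L-1$ of them. In a uniformly random order their expected number is $\sum_{k<M}(M-k+1)^{-1}\le\ln M$.
\end{proof}

\begin{thrm}\label{t:fail}
Let $M\ge2$. Under \textup{(\textbf{A1})--(\textbf{A3})}, some hierarchy has $\eff_T\ge1/M$. For every $\varepsilon>0$ there are models with identical leaders, zero drift matrices and $\max_h\eff_T(h)\le1/M+\varepsilon$, of each of the following kinds:
\begin{enumerate}
\item[(i)] $n=m=2$, there is no terminal cost, and the leaders interact only through the followers' average;
\item[(ii)] $n=m=1$, with a terminal cost and random initial states.
\end{enumerate}
\end{thrm}
\begin{proof}
For the first claim, put the leader with the largest $g_k(\I)$ alone on the top level.

In any hierarchy at most one leader has audience $\I$. It therefore suffices to find identical leaders for which $g_k(S)/g_k(\I)$ is arbitrarily small whenever $S$ omits a leader. Take $T=1$.

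(i) Let $D_k=(1,0)^T$. With superscripts denoting coordinates, give leader $k$ the running state cost
\[
(x_k^1-z_0^1)^2+b\,(x_k^2-z_0^1)^2 .
\]
Consider \eqref{reduced} with $z_k^1(0)=1$ and all other initial coordinates zero. If leader $k$ acts alone, the optimal path has $z_k^1=\phi:=\cosh(\tau-\cdot)/\cosh\tau$, and its other coordinates vanish. A perturbation $w$ with $w(0)=0$ lowers the cost by
\[
2\int_0^\tau\phi\,w_0^1\,dt-\B(w),
\]
where $\B(w)$ now denotes the cost \eqref{reduced} of the path $w$.

If a leader $j$ is missing from $S$, then $w_j=0$ and $\B(w)\ge b\|w_0^1\|^2$. The decrease is then at most $\|\phi\|^2/b\le1/b$.

If $S=\I$, take $w_0^1=w_j^2=\delta t$ for all leaders $j$, with the other coordinates zero. For small $\delta>0$ the decrease is positive, and it does not depend on $b$. Integrate over $\tau$ as in \eqref{gain} and let $b\to\infty$.

(ii) Let the $\xi_k$ be standard normal, and give leader $k$ the terminal cost $b(x_k(1)-\bar x(1))^2$. Constant controls are optimal, so
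\[
V_k(S)=1-(I+bY_{S\setminus\{0\}})^{-1}_{kk}.
\]
Every proper principal submatrix of $Y$ is positive definite. As $b\to\infty$, we get $V_k(S)\to1$ if $S$ omits a leader, whereas $V_k(\I)\to1-1/M$.
\end{proof}

\section{Numerical examples}

For the model of Theorem \ref{t:consensus}(i), formula \eqref{ratio} gives the long-run efficiency of every hierarchy. The table lists the best values, rounded to three digits.

\begin{center}
\begin{tabular}{l|ccccc}
$M$&$2$&$3$&$4$&$10$&$M\to\infty$\\\hline
two levels&$0.500$&$0.333$&$0.250$&$0.110$&$0.090$\\
total order&$0.500$&$0.395$&$0.347$&$0.270$&$0.227$
\end{tabular}
\end{center}

With ten leaders, the best two-level hierarchy has three leaders on top. As $M\to\infty$, the optimal ratio of the size of the lower level to that of the upper level tends to the golden ratio.

\section{Conclusion}

With several interacting leaders, one-way information in general leaves a loss that does not vanish as $N\to\infty$. For the classes (\textbf{A4}) and (\textbf{A5}), a hierarchy still recovers a share of the long-run value of information that depends only on the order of the agents. For (\textbf{A4}) a fixed share is also recovered on every finite horizon. The share is determined exactly under either condition of Theorem \ref{t:sharp}.

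Two questions remain open. The exact long-run constant for the whole class (\textbf{A4}) is only located in $[1/8,\,3-4\ln2]$. Also, the dynamic couplings $C_k$ and $F_k$ are covered by Proposition \ref{p:dec}, but not by Theorem \ref{t:main}.

\appendix

\section{Proof of Proposition \ref{p:dec}}

\emph{Separation of the noises.} Let $a$ range over all $M+N$ agents, and let $(\mathcal F^a_t)$ be the filtration of the noise of $a$. Consider the system in which this noise is centered and all other noises and all targets $\eta_k,\hat\eta_k,\eta,\hat\eta$ are zero. Let $\mathcal V_a$ be its least social cost divided by $N$, over $\mathcal F^a$-adapted controls that vanish for agents who do not observe $a$. Let $\mathcal V_{\rm det}$ be the least social cost divided by $N$ for the deterministic system of means. We claim that, for each of our information structures, the least social cost is
\begin{equation}\label{sum}
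N\Big(\mathcal V_{\rm det}+\sum_a\mathcal V_a\Big).
\end{equation}

By independence, $\mathbb E$ and the maps $\pi_a=\mathbb E[\,\cdot\,|\mathcal F_T^a]-\mathbb E$ are mutually orthogonal projections in $L^2$. Applied to an admissible solution of \eqref{state}, $\pi_a$ gives a solution of the system driven by the centered noise of $a$ alone. The projected controls are $\mathcal F^a$-adapted, and they vanish for agents who do not observe $a$. The cost is a sum of squared $L^2$ norms, so Bessel's inequality shows that it is at least \eqref{sum}.

Conversely, the optimal controls for the $\mathcal V_a$ are centered. Their sum with the deterministic optimum is admissible and has cost \eqref{sum}, by orthogonality.

\emph{Splitting of the cost.} With zero targets, the social cost divided by $N$ is the expectation of \eqref{reduced}, with $\tau=T$ and $u_0=v^{(N)}:=\frac1N\sum_iv_i$, plus
\begin{equation}\label{dev}
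\begin{gathered}
\frac1N\sum_{j=1}^N\mathcal C\big(y_j-y^{(N)},v_j-v^{(N)}\big),\\
\mathcal C(y,v)=\mathbb E\Big\{\int_0^T\big[\|y\|_Q^2+\|v\|_R^2\big]dt+\|y(T)\|_G^2\Big\}.
\end{gathered}
\end{equation}

\emph{Noise of a leader $k$.} Either all followers observe this noise or none does. In both cases it is optimal to give the followers equal controls, so that \eqref{dev} vanishes. The standard LQ value formula \cite[Chapter 6]{yz} gives $\mathcal V_k=V_k(S)$. Here $S$ is $\{k\}$, $S_k(h)$ or $\I$ for $\J^d$, $\J^h$ or $\J^c$, respectively.

\emph{Noise of a follower $i$.} Its contribution is the same in $\J^d$ and $\J^h$, which proves the first identity. The pair $(y_j-y^{(N)},v_j-v^{(N)})$ solves
\[
dy=(Ay+Bv)dt+\chi_jD\,d\tilde W_i,\qquad y(0)=\chi_j(\tilde\xi_i-\mathbb E\tilde\xi_i),\qquad\chi_j=\delta_{ij}-\tfrac1N .
\]
Let $c_i\le K$ be the minimum of $\mathcal C$ when $\chi_j$ is replaced by $1$, and let $\hat v$ attain it. The term $j=i$ of \eqref{dev} shows that every control costs at least $(1-\frac1N)^2c_i/N$.

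Now take $v_i=\hat v$ and all other controls zero. Then \eqref{dev} equals $\sum_j\chi_j^2c_i/N=(1-\frac1N)c_i/N$. The initial value and the inputs of $z$ are of size $1/N$ in $L^2$, so \eqref{reduced} contributes at most $K/N^2$. Centralized information thus saves at most $K/N^2$ on this noise. Summation over $i$ completes the proof.\qed

\section{Proof of Lemma \ref{l:order}}

We use the Remez inequality \cite[Section 5.1]{be} in the following form. If $p$ is a polynomial of degree at most $n$, $J$ is a bounded real interval and $J'\subset J$ has positive measure, then
\[
\sup_J|p|\le(4|J|/|J'|)^n\sup_{J'}|p|.
\]
Complex coefficients are allowed, as one sees by considering $\mathrm{Re}(e^{i\vartheta}p)$.

We first prove that
\begin{equation}\label{remez}
\int_0^\kappa\nu(s)\frac{ds}s\le8n\,\nu(\kappa).
\end{equation}
Write $f(\omega)=\sqrt\kappa H(i\omega)=p_1(\omega)/p_2(\omega)$, where $\deg p_1<\deg p_2=n$ and the roots $\zeta_1,\dots,\zeta_n$ of $p_2$ are not real. The set $Z=\{\omega\in\mathbb R:|f(\omega)|>1\}$ has measure $\delta=2\pi\nu(\kappa)<\infty$. By Fubini's theorem, the left side of \eqref{remez} equals $\frac1\pi\int_Z\ln|f|$. We may assume $\delta>0$.

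For $\omega\in Z$, take $J=[\omega-\delta,\omega+\delta]$ and $J'=J\setminus Z$. Then $|J'|\ge\delta$ and $|p_1|\le|p_2|$ on $J'$. Therefore
\[
|p_1(\omega)|\le8^n\sup_{J}|p_2|\le8^n|p_2(\omega)|\prod_{l=1}^n\Big(1+\frac\delta{|\omega-\zeta_l|}\Big).
\]
Since $|Z|=\delta$, rearrangement gives
\[
\int_Z\ln\Big(1+\frac\delta{|\omega-\zeta_l|}\Big)d\omega\le2\delta\int_0^{1/2}\ln\Big(1+\frac1x\Big)dx=\delta\ln\frac{27}4 .
\]
Hence $\int_Z\ln|f|\le n\delta\ln54<4n\delta$, which proves \eqref{remez}.

For $\lambda\ge0$, let $I_-$ and $I_+$ be the integrals of $\nu(s)(s+\kappa)^{-2}(s+\lambda)^{-1}$ over $(0,\kappa)$ and $(\kappa,\infty)$. The functions $\nu(s)$ and $s/(s+\lambda)$ are nondecreasing. Together with \eqref{remez}, this yields
\[
I_-\le\frac\kappa{\kappa+\lambda}\cdot\frac{8n\,\nu(\kappa)}{\kappa^2},\qquad
I_+\ge\frac{\kappa\,\nu(\kappa)}{\kappa+\lambda}\int_\kappa^\infty\frac{ds}{s(s+\kappa)^2}.
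\]
The last integral equals $(\ln2-\frac12)\kappa^{-2}>\frac16\kappa^{-2}$. So $I_-\le48nI_+$.

For $s\ge\kappa$ we have $2s+\kappa+\lambda\le3(s+\lambda)$. Hence
\[
\int_0^\infty\frac{\nu(s)\,ds}{(s+\kappa)^2(2s+\kappa+\lambda)}\ge\frac{I_+}3\ge\frac{I_-+I_+}{147n}.
\]
Apply this to each eigenvalue $\lambda$ of $X$, and use \eqref{spec} and \eqref{res}.\qed

\section{Proof of Lemma \ref{l:finite}}

By \eqref{gain}, it suffices to prove the bound for
\[
\delta(S)=P_{\{k\}}(\tau)_{kk}-P_S(\tau)_{kk}
\]
at each $\tau>0$. Let $\rho=\sqrt\kappa\ge a_k$. The minimizer of \eqref{var} for $S=\{k\}$ is $\phi e_k$, where $\phi(0)=1$ and $\phi$ is proportional to
\[
\rho\cosh\rho(\tau-t)+a_k\sinh\rho(\tau-t).
\]
Expanding $\B$ around it gives
\[
\delta(S)=\max\{2\ell(w)-\B(w):w\in H^1(0,\tau;\mathbb R^S),\ w(0)=0\},
\]
with $\ell(w)=-\int_0^\tau\phi\,q^Tw\,dt$. Let $w^*$ be the maximizer for $S=\I$. Then $\ell(w^*)=\B(w^*)=\delta(\I)$.

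\emph{A time profile.} Put $\Phi(t)=\int_t^\tau\phi$ and $\mathsf m=\|\phi\|^2$. The formula for $\phi$ shows that
\[
-\rho\phi\le\dot\phi\le0,\qquad e^{-\rho t}\le\phi\le1,\qquad\Phi\le\rho^{-1}\tanh(\rho\tau)\,\phi .
\]
Moreover $\mathsf m\ge(1-e^{-2\rho\tau})/(2\rho)\ge\tanh(\rho\tau)/(2\rho)$. Thus $\Phi\le2\mathsf m\phi$ and $\|\Phi\|^2\le4\mathsf m^3$.

Let $\Lambda(t)=\int_0^t\phi^2$ and $\chi=2\mathsf m^{-2}\phi\Lambda$. Since $\ddot\phi=\rho^2\phi$, we have
\[
\big((\phi\Lambda)'\big)^2+\rho^2(\phi\Lambda)^2=\phi^6+(\phi\dot\phi\Lambda^2)'.
\]
The integral of the right side is at most $\mathsf m$. Also $\int_0^\tau\phi^2\Lambda=\mathsf m^2/2$ and $\int_0^\tau\phi^2\Lambda^2=\mathsf m^3/3$. Therefore $\chi(0)=0$ and
\begin{equation}\label{profile}
\int_0^\tau\phi\chi=1,\qquad\|\phi\|^2\|\chi\|^2=\frac43,\qquad\|\Phi\|^2\big(\|\dot\chi\|^2+\kappa\|\chi\|^2\big)\le16 .
\end{equation}

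\emph{The modified response.} Define
\[
v=\int_0^\tau\phi\,w^*dt=\int_0^\tau\Phi\,\dot w^*dt,\qquad w(t)=\chi(t)v .
\]
Then $\ell(w)=\ell(w^*)=\delta(\I)$. The Cauchy--Schwarz inequality and \eqref{profile} give
\begin{gather*}
\|\dot w_j\|^2+\kappa\|w_j\|^2\le16\|\dot w_j^*\|^2,\qquad\|w_j\|^2\le\tfrac43\|w_j^*\|^2,\\
\int_0^\tau w^T\mathbb Qw\,dt\le\frac43\int_0^\tau(w^*)^T\mathbb Qw^*dt .
\end{gather*}
Since $a_j\ge0$ and $w_j^*(0)=0$, we also have
\[
\|\dot w_j^*\|^2+a_j^2\|w_j^*\|^2\le\|\dot w_j^*+a_jw_j^*\|^2 .
\]
Now use $\theta_j\le1$, $\theta_j\mathbb Q_{jj}\le\theta_j\kappa_j\le\kappa$ and $(x+y)^2\le\frac{13}{12}x^2+13y^2$. For each $j$,
\begin{align*}
(1+\theta_j)\|\dot w_j+a_jw_j\|^2+\theta_j\mathbb Q_{jj}\|w_j\|^2
&\le\tfrac{13}6\big(\|\dot w_j\|^2+\kappa\|w_j\|^2\big)+26a_j^2\|w_j\|^2\\
&\le\tfrac{104}3\|\dot w_j^*+a_jw_j^*\|^2 .
\end{align*}
Summing over $j$ and adding the state cost, we obtain
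\[
\B(w)+\sum_j\theta_j\B(w_je_j)\le35\,\delta(\I).
\]
Lemma \ref{l:sample}, applied to $w/35$, gives $\mathbf E\delta(S)\ge\delta(\I)/35$.\qed

\section{Proof of Lemma \ref{l:trace}}

The index $0$ and the leaders of zero stiffness are decoupled from the other indices, so we delete them from $X$. Put
\[
X_0=\diag(\kappa_j)>0,\qquad Z=X-X_0,\qquad X_p=X_0+pZ,
\]
and $\Psi(p)=\tr\sqrt{X_0}-\tr\sqrt{X_p}$. Then $\Psi(1)=\sum_j\gamma_j(\I)$.

All the odds $\theta$ are at most $1/p-1$. The first inequality in \eqref{res}, which needs no condition on stiffness, therefore gives
\[
\mathbf E\,r_j(S_j,s)\ge p\,(q^j)^T(s+X_p)^{-1}q^j .
\]
The matrix $X_p$ has the same diagonal as $X$, and the off-diagonal part of its $j$th column is $pq^j$. Formula \eqref{spec}, applied to $X_p$, now yields
\[
\sum_j\mathbf E\gamma_j(S_j)\ge\Psi(p)/p .
\]
It remains to prove $\Psi(p)\ge p\,c(p)\Psi(1)$.

For $p<1$ we have $\Psi'(p)=-\frac12\tr(X_p^{-1/2}Z)$, so $\Psi(0)=\Psi'(0)=0$. Insert
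\[
X_p^{-1/2}=\frac1\pi\int_0^\infty(s+X_p)^{-1}\frac{ds}{\sqrt s},
\]
differentiate in $p$, and replace $s$ by $(1-p)s$. This gives
\[
(1-p)^{3/2}\Psi''(p)=\frac1{2\pi}\int_0^\infty\tr\Big[\Big(Z\big(s+X_0+\tfrac p{1-p}X\big)^{-1}\Big)^2\Big]\frac{ds}{\sqrt s}.
\]
If $0\le Y_1\le Y_2$, then $\tr(ZY_1ZY_1)\le\tr(ZY_1ZY_2)\le\tr(ZY_2ZY_2)$. Since $X\ge0$, the integral above is nonincreasing in $p$.

The function $p\,c(p)=2-p-2\sqrt{1-p}$ has second derivative $\frac12(1-p)^{-3/2}$. Let $f(p)=\Psi(p)-p\,c(p)\Psi(1)$. Then $f$ is continuous on $[0,1]$, $f(0)=f'(0)=f(1)=0$, and $(1-p)^{3/2}f''(p)$ is nonincreasing. So for some $p^*\in[0,1]$, $f$ is convex on $[0,p^*]$ and concave on $[p^*,1]$. Convexity gives $f\ge0$ on the first interval. On the second, $f$ is concave with nonnegative end values, so $f\ge0$ there too.\qed

\end{document}
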